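# Hypervolume Subset Selection in Many Dimensions: The Integrality Gap of the Linear Programming Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypervolume subset selection problem, $k$ points of a nondominated set in $\mathbb R^d$ are to be chosen so that they dominate as much volume as possible. Kuhn et al. [13] showed that the natural linear programming relaxation is exact for $d=2$, but not for $d=3$. This article asks how the worst ratio between the optimum and the relaxation depends on $d$. For every fixed $k\ge2$ and $d\to\infty$, the ratio is shown to be $1-(1-1/k)^k+(\eta_k+o(1))/\sqrt d$, with an explicit constant $\eta_k$ of order $\log k$. When $k$ is unrestricted, the ratio is $1-1/e+\Theta(1/\sqrt d)$. In particular, a rounding procedure beats the factor $1-1/e$ against the relaxation in every dimension, by a margin independent of $k$ and of the number of points.

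## 1 Introduction

The hypervolume indicator rates a set of points in objective space by the volume that it dominates above a reference point [17]. The hypervolume subset selection problem (HSSP) asks for $k$ out of $n$ given points with the largest indicator value; see [11] for a survey. For $d=2$ objectives, it can be solved in polynomial time [6, 13]. Bringmann et al. [5] proved that it is NP-hard for $d=3$ and gave an approximation scheme for every fixed $d$.

Kuhn et al. [13] modeled the HSSP as an integer program over a partition of the dominated region, and proved that its linear programming (LP) relaxation is integral for $d=2$. They also gave four points in $\mathbb R^3$ for which the optimum is $11.02$ and the relaxation has value $11.31$, and pointed out that the relaxation still provides an upper bound. It is natural to ask how good this bound is.

Since the HSSP is a coverage problem, a result of Cornuéjols et al. [9] shows that the optimum is at least $1-(1-1/k)^k>1-1/e$ times the LP value. This is best possible for general set systems. Approximation algorithms for low-dimensional and geometric coverage problems are studied in [1, 4]. However, we are not aware of any work that determines how the quality of the hypervolume relaxation depends on $d$.

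Let $\gamma(d,k)$ be the worst ratio between the optimum and the LP value. We prove two results. First, for fixed $k\ge 2$ and $d\to\infty$,

$$\gamma(d,k)=1-\Big(1-\frac1k\Big)^k+\frac{\eta_k+o(1)}{\sqrt d},$$

where $\eta_k$ is given in formula (4). For example, $\eta_2\approx0.267$, and $\eta_k/\ln k$ tends to about $0.247$. The growth of $\eta_k$ suggests that the worst case over all $k$ should exceed $1-1/e$ by about $\log d/\sqrt d$. Our second result shows that the logarithm disappears:

$$\inf_k\gamma(d,k)=1-\frac1e+\Theta\Big(\frac1{\sqrt d}\Big).$$

The upper bound uses cardinalities that are exponential in $d$. The constants in this second result are not optimized and are far apart.

The lower bounds rest on the fact that a weighted sum of substantially different anchored boxes cannot be almost constant on its support. We prove this by integration by parts, in the spirit of Stein's method [15] and of boundary inequalities for monotone sets [16]. The rounding procedure uses Broder's min-wise hashing [7] to form groups of points; the idea of grouping to obtain strong negative correlation appears in [3]. The instances with large $k$ come from the set system behind the Johnson coverage problem [8]. Their analysis borrows ideas from subsampling [10] and from the container method [2, 14].

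Section 2 fixes the terminology, and Section 3 proves the inequality on which both lower bounds depend. Section 4 treats fixed cardinalities. Sections 5 and 6 give the lower and the upper bound for unrestricted cardinalities. Section 7 closes with a three-dimensional example and open questions.

## 2 Terminology and Basic Results

Throughout, $d\ge2$, the reference point is the origin, $\lambda$ is the Lebesgue measure, and $y^+:=\max\{y,0\}$. We write $G_0$ for a standard normal random variable, $\varphi$ for its density and $\Phi$ for its distribution function.

**Definition 1 (HSSP):**
Let $N=\{z^1,\dots,z^n\}\subseteq\mathbb R^d_{>0}$ be a set of nondominated points and $k\in\{1,\dots,n\}$. Let $B_i:=\prod_{\ell=1}^d[0,z^i_\ell]$ be the *box* of $z^i$. The HSSP asks for a set $Y\subseteq\{1,\dots,n\}$ with $|Y|=k$ that maximizes the *hypervolume* $\lambda(\bigcup_{i\in Y}B_i)$. The maximum is denoted by $OPT_k(N)$.

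We abbreviate $v_i:=\lambda(B_i)$ and $v_{ij}:=\lambda(B_i\cap B_j)$.

**Definition 2 (LP Relaxation):**
For $\emptyset\ne I\subseteq\{1,\dots,n\}$, let $w_I$ be the volume of the region that lies in exactly the boxes indexed by $I$. We denote by $LP_k(N)$ the optimal value of

$$\max\sum_I w_Iy_I\quad\text{subject to}\quad\sum_{i=1}^nx_i=k,\qquad y_I\le\sum_{i\in I}x_i,\qquad 0\le x_i,\,y_I\le1 .$$

For $d=2$, this is the relaxation of [13]. For given weights $x$, the best choice of $y$ has the value

$$L(x):=\int\min\{1,f\}\,d\lambda,\qquad\text{where }f:=\sum_ix_i\mathbf 1_{B_i}.$$

We call $f$ the *load* of $x$.

**Definition 3 (Integrality Ratio):**
Let $\gamma(d,k)$ be the infimum of $OPT_k(N)/LP_k(N)$ over all finite nondominated sets $N\subseteq\mathbb R^d_{>0}$ with at least $k$ points. Let $\gamma(d):=\inf_k\gamma(d,k)$.

**Observation 4:**
Consider any finite list of points in $\mathbb R^d_{>0}$, possibly repeated or dominated, with weights $x\ge0$ of total $k$. Then at most $k$ of these points achieve hypervolume at least $\gamma(d,k)L(x)$. To see this, merge repeated points, move the weight of each dominated point to a nondominated point above it, and cap all weights at $1$. This does not decrease $L(x)$. If at least $k$ points remain, raise the weights until they are feasible. Otherwise, select all remaining points.

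**Theorem 5 (Harris' Inequality [12]):** *Let $E_1,\dots,E_k\subseteq[0,1]^d$ be measurable sets that are closed under increasing coordinates. Then $\lambda(E_1\cap\dots\cap E_k)\ge\prod_a\lambda(E_a)$.*

## 3 Preprocessing: Logarithmic Coordinates in a Box

Fix a box $B_i$ and describe its points $z$ by $t_\ell:=\ln(z^i_\ell/z_\ell)$. Under the uniform distribution $\mu$ on $B_i$, the coordinates $t_1,\dots,t_d$ are independent exponential variables with mean $1$. We write $\mathbb E_i$ for the expectation under $\mu$. Inside $B_i$, the box $B_j$ becomes

$$\{t: t_\ell\ge\Delta^j_\ell\text{ for all }\ell\},\qquad\text{where }\Delta^j_\ell:=\big(\ln(z^i_\ell/z^j_\ell)\big)^+ .$$

Hence $\sum_\ell\Delta^j_\ell=\ln(v_i/v_{ij})$. The load is nondecreasing and right-continuous in each $t_\ell$.

Every bounded Lipschitz function $g$ on $[0,\infty)$ satisfies

$$\int_\theta^\infty(g-g')(y)\,e^{-y}\,dy=g(\theta)e^{-\theta}.\tag{1}$$

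Let $\xi$ be such a function with $\xi(0)=0$, and put $\zeta:=\xi-\xi'$. Applying (1) to $\xi$ and to $\xi^2$ gives, for an exponential variable $y$,

$$\mathbb E[\zeta(y)\mid y\ge\theta]=\xi(\theta),\qquad \mathbb E\,\zeta=0,\qquad\mathbb E\,\zeta^2=\mathbb E\,(\xi')^2.\tag{2}$$

If $\zeta$ is also Lipschitz, then (1) applied to $\xi\zeta$ gives $\mathbb E\,\xi\zeta'=\mathbb E\,\zeta^2$.

**Definition 6 (Admissible Field):**
A tuple $X=(X_1,\dots,X_d)$ of nonnegative bounded Lipschitz functions on $[0,\infty)^d$ is an *admissible field* if $X_\ell(t)=0$ whenever $t_\ell=0$. Its *divergence* with respect to $\mu$ is $\operatorname{div}X:=\sum_\ell(\partial_\ell X_\ell-X_\ell)$.

By (1), we have $\mathbb E_i\operatorname{div}X=0$. In the following lemma, $t^{j\ell}$ denotes the point obtained from $t$ by replacing $t_\ell$ with $\Delta^j_\ell$.

**Lemma 7:** *For every admissible field $X$ and every $b>0$,*

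$$\mathbb E_i\big[(b-f)^+\operatorname{div}X\big]\ \ge\ \sum_jx_j\,\mathbb E_i\Big[\mathbf 1_{B_j}(t)\,\mathbf 1_{\{f(t)\le b\}}\sum_\ell X_\ell(t^{j\ell})\Big].\tag{3}$$

**Proof:**
Since $(b-f)^+=b-\min\{f,b\}$, the left-hand side equals $\sum_\ell\mathbb E_i[\min\{f,b\}(X_\ell-\partial_\ell X_\ell)]$. Fix $\ell$ and all coordinates except $t_\ell$. Let $j$ range over the boxes that meet this line, and write $\theta_j:=\Delta^j_\ell$.

On the line, $f=\sum_jx_j\mathbf 1_{[\theta_j,\infty)}$. Therefore $\min\{f,b\}=\sum_jx'_j\mathbf 1_{[\theta_j,\infty)}$ for some $x'_j\ge0$ with $x'_j=x_j$ whenever $f(\theta_j)\le b$. By (1), the integral along the line is

$$\sum_jx'_jX_\ell(\theta_j)e^{-\theta_j}\ \ge\ \sum_jx_jX_\ell(\theta_j)\int_{\theta_j}^\infty\mathbf 1_{\{f(y)\le b\}}\,e^{-y}\,dy .$$

The inequality holds because the last integral vanishes if $f(\theta_j)>b$. Integrating over the other coordinates and summing over $\ell$ proves (3). □

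## 4 The Integrality Ratio for a Fixed Cardinality

In this section, $k\ge2$ is fixed and $d\to\infty$. Constants in the asymptotic notation may depend on $k$. The function $H(y):=1-(1-y/k)^k$ is strictly concave on $[0,k]$, with $H(0)=0$. Put

$$\beta:=H(1)=1-\Big(1-\frac1k\Big)^k,\qquad\alpha:=H'(1)=\Big(1-\frac1k\Big)^{k-1}.$$

Then $0<\alpha<\beta$, and we can define

$$q:=\Phi^{-1}(\alpha/\beta),\qquad\tau:=\frac{\ln k}{\sqrt{1-1/k}},\qquad\eta_k:=\beta\,\tau\,\varphi(q).\tag{4}$$

We begin by constructing boxes of equal volume whose load is nearly constant.

**Lemma 8:** *We have $\gamma(d,k)\le\beta+(\eta_k+o(1))/\sqrt d$.*

**Proof:**
Let $p:=(1-\tau q/\sqrt d)/k$ and $\Lambda:=\ln(1/p)$. Cut a circle of circumference $\Lambda$ at the points of a Poisson process of rate $1$, conditioned to be non-empty. For $0\le y<\Lambda$, the expected number of arcs longer than $y$ is

$$\nu(y)=\frac{\Lambda e^{-y}}{1-p}.$$

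Assign each arc independently to a uniformly random coordinate, and let $\Delta_\ell$ be the total length assigned to $\ell$. The box of the random point $(e^{-\Delta_1},\dots,e^{-\Delta_d})$ lies in the unit cube and has volume $p$. By Theorem 5, applied to the complements, any $k$ such boxes cover a volume of at most

$$1-(1-p)^k=H(kp)\le\beta-\alpha\tau q/\sqrt d.\tag{5}$$

Use logarithmic coordinates $t$ in the unit cube, and let $pF(t)$ be the probability that the random box contains $t$. Then $\mathbb EF=1$ and $\mathbb EF^2=\mathbb E\exp(\sum_\ell\min\{\Delta_\ell,\Delta'_\ell\})$, where $\Delta'$ is an independent copy of $\Delta$.

Consider the arcs of both copies, and say that two arcs *collide* if they receive the same coordinate. A given pair collides with probability $1/d$, and two distinct pairs both collide with probability $1/d^2$. The number of arcs has a bounded fourth moment. Hence outcomes with two or more collisions contribute $\mathcal O(d^{-2})$ to $\mathbb EF^2$. A single collision matters only if its arcs come from different copies. If their lengths are $a$ and $a'$, it contributes $e^{\min\{a,a'\}}-1$ to $\mathbb EF^2-1$. Thus

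$$\mathbb EF^2-1\le\frac1d\int_0^\Lambda e^y\nu(y)^2\,dy+\mathcal O(d^{-2})=\frac{\Lambda^2}{d(1-p)}+\mathcal O(d^{-2}).$$

Take $\xi(y):=\min\{y,\Lambda\}$, $\zeta:=\xi-\xi'$ and $Z:=\sum_\ell\zeta(t_\ell)$. By (2), we have $\mathbb EZ=0$, $\mathbb EZ^2=d(1-p)$ and $\mathbb E[FZ]=\mathbb E\sum_\ell\xi(\Delta_\ell)=\Lambda$. It follows that

$$\mathbb E\Big(F-1-\frac{\Lambda Z}{d(1-p)}\Big)^2=\mathbb EF^2-1-\frac{\Lambda^2}{d(1-p)}=\mathcal O(d^{-2}).$$

The summands of $Z$ are independent and uniformly bounded. By the central limit theorem, $\sqrt d\,(1-kpF)$ converges in distribution to $\tau(q-G_0)$. Its second moments are bounded, so

$$\mathbb E\min\{1,kpF\}=1-\frac{\tau\,\mathbb E(q-G_0)^++o(1)}{\sqrt d}=1-\frac{\tau\big(q\alpha/\beta+\varphi(q)\big)+o(1)}{\sqrt d}.\tag{6}$$

Now draw $n$ independent boxes and give each the weight $k/n$. For fixed $d$ and $n\to\infty$, the value $L(x)$ converges in probability to the left-hand side of (6). By Observation 4, $\gamma(d,k)$ is at most the quotient of (5) and (6), which is $\beta+(\beta\tau\varphi(q)+o(1))/\sqrt d$. □

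For the matching lower bound, choose for each $d$ an instance $N$ whose ratio is at most $\gamma(d,k)+1/d$. Let $x$ be an optimal LP solution, and scale the instance so that $L(x)=1$. Write $OPT_k(N)=\beta+\varepsilon$, and put

$$\psi(y):=H(y)-\beta\min\{1,y\}.$$

If $k$ boxes are drawn independently from the distribution $x/k$, their union has expected volume $\int H(f)\,d\lambda$. Together with Lemma 8, this gives

$$\int\psi(f)\,d\lambda\le\varepsilon\le\mathcal O(1/\sqrt d).\tag{7}$$

The function $\psi$ is strictly concave on $[0,1]$ and on $[1,k]$, with $\psi(0)=\psi(1)=0<\psi(k)$. Hence $\psi(y)$ is at least a positive constant times $y|y-1|$, and

$$\int f\,|f-1|\,d\lambda=\mathcal O(\varepsilon).\tag{8}$$

The next lemma shows that most pairs of boxes overlap as independent events would. Let $\varepsilon_i:=\int_{B_i}|f-1|\,d\lambda$.

**Lemma 9:** *Let $i$ and $j$ be drawn independently from $x/k$. Then $\varepsilon_i\to0$, $v_i\to1/k$ and $v_{ij}\to1/k^2$ in probability.*

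**Proof:**
By (8), we have $\mathbb E\,\varepsilon_i=\mathcal O(\varepsilon)$. A fixed polynomial $Q$ with $Q(0)=0$ satisfies $|Q(y)-Q(1)\min\{1,y\}|=\mathcal O(y|y-1|)$ on $[0,k]$. Therefore $\int Q(f)\,d\lambda=Q(1)+\mathcal O(\varepsilon)$.

Put $\varrho:=1-1/k$, $D_1:=B_i$ and $D_2:=B_i\cup B_j$. For $a\in\{1,2\}$, completing $D_a$ with $k-a$ further random boxes shows that

$$\begin{aligned}\beta+\varepsilon&\ge\int\big(1-(1-f/k)^{k-a}\big)\,d\lambda+\int_{D_a}(1-f/k)^{k-a}\,d\lambda\\&\ge1-\varrho^{k-a}+\varrho^{k-a}\lambda(D_a)-\mathcal O(\varepsilon+\varepsilon_i+\varepsilon_j).\end{aligned}$$

Thus $\lambda(D_a)\le1-\varrho^a+\mathcal O(\varepsilon+\varepsilon_i+\varepsilon_j)$. On the other hand,

$$\mathbb E\lambda(D_a)=\int\big(1-(1-f/k)^a\big)\,d\lambda=1-\varrho^a+\mathcal O(\varepsilon).$$

The two facts imply $\mathbb E|\lambda(D_a)-(1-\varrho^a)|=\mathcal O(\varepsilon)$. It remains to note that $v_i=\lambda(D_1)$ and $v_{ij}=v_i+v_j-\lambda(D_2)$. □

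**Lemma 10:** *We have $\liminf_{d\to\infty}\varepsilon\sqrt d\ge\eta_k$.*

**Proof:**
Fix a small $\delta>0$, on which constants may now also depend. We construct an admissible field from two functions $\xi$ and $u$.

Let $\xi$ be smooth with $\xi(0)=0$, where $\xi'=1$ on $[0,\ln k]$, $\xi'=0$ beyond $\ln k+\delta$, and $0\le\xi'\le1$ in between. Then $\xi(y)\ge\min\{y,\ln k\}$. For $\zeta:=\xi-\xi'$, formula (2) gives $\sigma^2:=\mathbb E\zeta^2\le1-1/k+\delta$.

Next, consider the bounded continuous function

$$u_0(y):=\frac{\min\{(\beta-\alpha)\Phi(y),\ \alpha(1-\Phi(y))\}}{\varphi(y)}.$$

The expression $yu_0(y)-u_0'(y)$ equals $\alpha-\beta$ for $y<q$ and $\alpha$ for $y>q$. Direct integration gives $\mathbb Eu_0(G_0)=\beta\varphi(q)$. Multiply $u_0$ by a constant slightly below $1$, then by a slowly varying cutoff function, and mollify. This yields a smooth, compactly supported $u\ge0$ with $\mathbb Eu(G_0)\ge\beta\varphi(q)-\delta$, such that all values of $yu(y)-u'(y)$ lie in a compact subset of $(\alpha-\beta,\alpha)$.

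In every box $B_i$, define

$$G(t):=\frac1{\sigma\sqrt d}\sum_\ell\zeta(t_\ell),\qquad X_\ell(t):=\frac{u(G(t))\,\xi(t_\ell)}{\sigma\sqrt d}.$$

The field $X$ is admissible, and

$$-\operatorname{div}X=Gu(G)-Mu'(G),\qquad\text{where }M:=\frac1{\sigma^2d}\sum_\ell\xi(t_\ell)\zeta'(t_\ell).$$

Here $M$ is an average of $d$ independent bounded variables with mean $1$. Thus $\operatorname{div}X=\mathcal O(1)$. By Hoeffding's inequality, there is a constant $\alpha'\in(0,\alpha)$ such that $-\operatorname{div}X\in[\alpha-\beta,\alpha']$ except with probability $e^{-\Omega(d)}$.

On $(0,1]$, the function $\psi(y)/y=\frac1k\sum_{a=0}^{k-1}(1-y/k)^a-\beta$ is convex, so it lies above its tangent $(\beta-\alpha)(1-y)$ at $1$. On $(1,k]$, the function $\psi(y)/y$ is positive, and its right derivative at $1$ is $\alpha$. Hence, for a constant $b>1$ close enough to $1$,

$$\psi(y)/y\ge(\min\{y,b\}-1)\,\omega\qquad\text{for all }y\in(0,k]\text{ and }\omega\in[\alpha-\beta,\alpha'].$$

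We use this with $\omega=-\operatorname{div}X$. Since $\mathbb E_i\operatorname{div}X=0$ and $\sum_ix_iv_i=1+\mathcal O(\varepsilon)$, inequality (7) gives

$$\varepsilon\ge\sum_{i:\,x_i>0}x_iv_i\,\mathbb E_i\frac{\psi(f)}f\ge\sum_ix_iv_i\,\mathbb E_i\big[(b-f)^+\operatorname{div}X\big]-e^{-\Omega(d)}.$$

By Lemma 7,

$$\varepsilon+e^{-\Omega(d)}\ge\frac1{\sigma\sqrt d}\sum_{i,j}x_ix_j\cdot v_{ij}\sum_\ell\xi(\Delta^j_\ell)\;\mathbb E_i\big[\mathbf 1_{\{f\le b\}}\,u(G(t^{j\ell}))\ \big|\ B_j\big].\tag{9}$$

All terms are nonnegative. By Lemma 9, we may keep a set of pairs of total weight $\sum x_ix_j=k^2-o(1)$ on which, uniformly,

$$\varepsilon_i=o(1),\qquad v_{ij}=k^{-2}+o(1),\qquad\sum_\ell\Delta^j_\ell=\ln k+o(1).$$

For such a pair, $\sum_\ell\xi(\Delta^j_\ell)\ge\ln k-o(1)$. Conditioned on $B_j$, the vector $t-\Delta^j$ again has distribution $\mu$. Since $\zeta$ is bounded and Lipschitz, $G(t^{j\ell})=G(t-\Delta^j)+\mathcal O(1/\sqrt d)$. Moreover, the conditional probability of $f>b$ is at most $\varepsilon_i/((b-1)v_{ij})=o(1)$. By the central limit theorem, the conditional expectation in (9) is therefore $\mathbb Eu(G_0)+o(1)$, uniformly in $\ell$ and in the pair. We obtain

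$$\liminf_{d\to\infty}\varepsilon\sqrt d\ge\frac{(\beta\varphi(q)-\delta)\ln k}{\sqrt{1-1/k+\delta}},$$

and the claim follows as $\delta\to0$. □

Lemmas 8 and 10 together give the first main result.

**Theorem 11 (Fixed Cardinality):** *For every fixed $k\ge2$ and $d\to\infty$, with $\eta_k$ as in (4),*

$$\gamma(d,k)=1-\Big(1-\frac1k\Big)^k+\frac{\eta_k+o(1)}{\sqrt d}.$$

## 5 A Rounding Procedure for Arbitrary Cardinalities

When $k$ is unbounded, so is the load, and almost all of a box may lie in a heavily loaded region. We therefore remove this region and control its boundary.

Let $x$ be any feasible weights. Put $U:=\{f>2\}$ and $C_i:=B_i\setminus U$, and let $c_i:=\lambda(C_i)$ and $c_{ij}:=\lambda(C_i\cap C_j)$. Sums involving these quantities run over the indices with $c_i>0$. For two such indices, define the similarity

$$J_{ij}:=\frac{c_{ij}}{c_i+c_j-c_{ij}}.$$

Algorithm 1 makes similar boxes compete for the same place in the selection.

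---

**Algorithm 1** Rounding with random labels

**Input:** $N$ and feasible weights $x$ of total $k$
**Output:** at most $k$ points of $N$

1. Draw independent uniform points from $\bigcup_iC_i$ until every $C_i$ with $c_i>0$ has been hit. Label each such $i$ with the first point that lies in $C_i$. Give every other index a label of its own.
2. Partition $[0,k)$ into intervals of lengths $x_1,\dots,x_n$, ordered so that indices with the same label are consecutive.
3. For $a=1,\dots,k$, independently draw a uniform number from $[a-1,a)$ and select the point whose interval contains it.

---

**Lemma 12:** *The expected hypervolume of the output of Algorithm 1 is at least*

$$\int(1-e^{-f})\,d\lambda+\frac1{100}\sum_{i,j}x_ix_jc_{ij}J_{ij}.$$

**Proof:**
Fix the labels and a point $z$. Let $f_a$ be the length of the part of $[a-1,a)$ that belongs to boxes containing $z$, and put $Q:=\sum_af_a^2$. The point $z$ remains uncovered with probability $\prod_a(1-f_a)\le e^{-f(z)-Q/2}$. If $z\notin U$, then $Q\le f(z)\le2$. In that case, the probability of covering $z$ exceeds $1-e^{-f(z)}$ by at least

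$$e^{-2}(1-e^{-Q/2})\ge e^{-2}(1-e^{-1})\,Q/2\ge0.03\,Q.$$

Boxes that share a label contain a common point outside $U$. So every label has total weight at most $2$ and meets at most three unit intervals. By the Cauchy–Schwarz inequality, $3Q$ is at least the sum of $x_ix_j$ over all ordered pairs $(i,j)$ with equal labels and $z\in B_i\cap B_j$.

The labels of $i$ and $j$ agree exactly if the first point in $C_i\cup C_j$ lies in $C_i\cap C_j$. This has probability $J_{ij}$. Taking expectations and integrating over $z$ proves the claim. □

We now measure the boundary between $C_i$ and $U$, in the coordinates of Section 3. A line in direction $\ell$ meets $C_i$ in an interval $[0,\theta_\ell)$, where $\theta_\ell\in[0,\infty]$ depends on the other coordinates. For $c_i>0$, define

$$P_{i\ell}:=\frac{\mathbb E_i\big[e^{-\theta_\ell}\mathbf 1_{\{\theta_\ell>0\}}\big]}{\mu(C_i)},\qquad P_i:=\sum_\ell P_{i\ell}.$$

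**Lemma 13:** *We have $\sum_ix_ic_iP_i\le2d\,\lambda(U)$.*

**Proof:**
Fix $\ell$ and return to the original coordinates. A line in direction $\ell$ meets $U$ in an initial segment, of length $y$ say. The quantity $c_iP_{i\ell}$ is the integral of $y$ over the lines that meet $B_i$ and have $y<z^i_\ell$. On each line, the boxes with these two properties have total weight at most $2$, since they share a point outside $U$. Hence $\sum_ix_ic_iP_{i\ell}\le2\lambda(U)$, and we sum over $\ell$. □

If this boundary is small and the load on $C_i$ is close to $1$, then much of the load must come from boxes that cover a large part of $C_i$.

**Lemma 14:** *If $c_i>0$ and $P_i\le\sqrt d$, then*

$$\sum_jx_jc_{ij}\Big(1-\frac{c_{ij}}{c_i}\Big)\le\frac{c_i}3+834\sqrt d\int_{C_i}|f-1|\,d\lambda.$$

**Proof:**
Write $C:=C_i$, $\omega_\ell:=1+P_{i\ell}$ and $\xi_\ell(y):=1-e^{-\omega_\ell y}$. From $\mu(C)=\mathbb E_i[1-e^{-\theta_\ell}]$ we get $\mu(\theta_\ell>0)=\omega_\ell\,\mu(C)$. Consequently,

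$$1-\frac{c_{ij}}{c_i}\le\sum_\ell\frac{\mu(C\cap\{t_\ell<\Delta^j_\ell\})}{\mu(C)}\le\sum_\ell\omega_\ell\Delta^j_\ell .$$

Since $1-e^{-y}\ge y/2$ on $[0,1]$, it follows that

$$\sum_\ell\xi_\ell(\Delta^j_\ell)\ge1-\exp\Big(-\sum_\ell\omega_\ell\Delta^j_\ell\Big)\ge\frac12\Big(1-\frac{c_{ij}}{c_i}\Big).\tag{10}$$

Put

$$Z:=\sum_\ell\big((1+\omega_\ell)e^{-\omega_\ell t_\ell}-1\big),\qquad W:=\sum_\ell\omega_\ell(1+\omega_\ell)\,e^{-\omega_\ell t_\ell}(1-e^{-\omega_\ell t_\ell}).$$

The Euclidean norm of $\omega$ is at most $\sqrt d+P_i\le2\sqrt d$. Hence $0\le W\le2d$, and a change of one coordinate changes $Z$ by at most $4\sqrt d$. For a continuous piecewise linear function $\chi:\mathbb R\to[0,1]$, the field $X_\ell:=\chi(Z)\xi_\ell(t_\ell)$ is admissible, and

$$\operatorname{div}X=\chi(Z)Z-\chi'(Z)W .$$

We make two choices of $\chi$.

First, let $\chi(y):=\min\{1,y^+/(10\sqrt d)\}$. Integrating along lines and using $0\le X_\ell\le1$ gives $\mathbb E_i[\mathbf 1_C\operatorname{div}X]\le P_i\,\mu(C)$. Since $\chi'(Z)W\le\sqrt d/5$, we obtain

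$$\mu\big(C\cap\{Z>10\sqrt d\}\big)\le0.12\,\mu(C).\tag{11}$$

Second, let $\chi$ be $1$ up to $14\sqrt d$, $0$ from $15\sqrt d$ on, and linear in between. Then $\operatorname{div}X\le17\sqrt d$. Put $b:=1+1/(400\sqrt d)$ and $C':=\{f\le b,\ Z\le10\sqrt d\}\subseteq C$. For $t\in C'$, we have $\chi(Z(t^{j\ell}))=1$. Lemma 7 and (10) thus yield

$$\begin{aligned}\sum_jx_j\Big(1-\frac{c_{ij}}{c_i}\Big)\mu(B_j\cap C')&\le34\sqrt d\;\mathbb E_i(b-f)^+\\&\le0.085\,\mu(C)+34\sqrt d\;\mathbb E_i\big[\mathbf 1_C|f-1|\big].\end{aligned}$$

The load on $C$ is at most $2$. By (11) and Markov's inequality,

$$\sum_jx_j\,\mu\big(B_j\cap(C\setminus C')\big)\le2\mu(C\setminus C')\le0.24\,\mu(C)+800\sqrt d\;\mathbb E_i\big[\mathbf 1_C|f-1|\big].$$

Adding the last two estimates and multiplying by $v_i$ completes the proof. □

**Theorem 15 (Rounding):** *For all $d\ge 2$, all $k$ and all feasible weights $x$, the output of Algorithm 1 has expected hypervolume at least $(1-1/e+10^{-5}/\sqrt d)\,L(x)$.*

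**Proof:**
Scale the instance so that $L(x)=1$, and write the expected hypervolume as $1-1/e+\varepsilon$. We have

$$1-e^{-y}-(1-1/e)\min\{1,y\}\ge\tfrac17\min\{y,|y-1|,1\}\qquad\text{for }y\ge0 .$$

Indeed, the left-hand side is concave on $[0,1]$ and on $[1,2]$ and increasing afterwards, so it suffices to check $y=0,\frac12,1,2$. Lemma 12 now gives $\varepsilon\ge0$ and

$$\lambda(U)\le7\varepsilon,\qquad\int_{\{f\le2\}}f\,|f-1|\,d\lambda\le14\varepsilon,\qquad\sum_{i,j}x_ix_jc_{ij}J_{ij}\le100\varepsilon .$$

Hence $\sum_ix_ic_i=\int_{\{f\le2\}}f\,d\lambda$ lies between $1-7\varepsilon$ and $1+14\varepsilon$, and $\sum_{i,j}x_ix_jc_{ij}=\int_{\{f\le2\}}f^2\,d\lambda\ge1-21\varepsilon$. Since $1-J_{ij}\le(1-c_{ij}/c_i)+(1-c_{ij}/c_j)$, symmetry gives

$$\sum_{i,j}x_ix_jc_{ij}\Big(1-\frac{c_{ij}}{c_i}\Big)\ge\frac{1-121\varepsilon}2.\tag{12}$$

By Lemma 13, the sum of $x_ic_i$ over the indices with $P_i>\sqrt d$ is at most $14\sqrt d\,\varepsilon$. As $\sum_jx_jc_{ij}\le2c_i$, these indices contribute at most $28\sqrt d\,\varepsilon$ to the left-hand side of (12). Applying Lemma 14 to the other indices, we get

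$$\frac{1-121\varepsilon}2\le28\sqrt d\,\varepsilon+\frac{1+14\varepsilon}3+834\cdot14\sqrt d\,\varepsilon .$$

This implies $1/6\le12000\sqrt d\,\varepsilon$, and so $\varepsilon\ge10^{-5}/\sqrt d$. □

## 6 A Family of Instances with Large Cardinality

This section shows that the order $1/\sqrt d$ in Theorem 15 is optimal. We first construct a set system and then realize it by boxes.

Let $d$ be large, $r:=\lfloor d/2\rfloor$ and $s:=70$. Let $\mathcal R$ and $\mathcal A$ consist of the subsets of $\{1,\dots,d\}$ with $r$ and $r+s$ elements, respectively. Each $A\in\mathcal A$ contains $m:=\binom{r+s}s=\Theta(d^{70})$ members of $\mathcal R$. The number $\kappa:=|\mathcal R|/m$ is exponential in $d$.

Means and Euclidean norms of functions on $\mathcal R$ or $\mathcal A$ refer to the uniform probability distribution. For a function $g$ on $\mathcal R$, let $(Tg)(A)$ be the mean of $g(R)$ over $R\subseteq A$. The adjoint $T^*$ averages over $A\supseteq R$, and both operators have norm $1$. The *overlap* of $A,A'\in\mathcal A$ is

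$$\rho(A,A'):=\frac1m\,\big|\{R\in\mathcal R:R\subseteq A\cap A'\}\big| .$$

**Lemma 16:**

1. *For every $A'\in\mathcal A$, the mean of $\rho(A,A')^2$ over $A\in\mathcal A$ is at most $4^s/(\kappa m)$.*
2. *There is a set $\mathcal G$ of functions $\mathcal R\to[0,1]$ with $\ln|\mathcal G|=o(\kappa/d)$ such that, for every $h:\mathcal A\to[0,d^{10}]$, some $\hat g\in\mathcal G$ satisfies $\|\hat g-e^{-T^*h}\|\le d^{-6}$.*

**Proof:**
The symmetric matrix $K:=T^*T$ describes the random step that adds $s$ elements to $R$ and then deletes $s$ elements. With probability $\binom rj\binom sj/m$, exactly $j$ elements of $R$ are replaced. This probability is spread evenly over $\binom rj\binom{d-r}j$ sets. Since $r\le d-r$,

$$\operatorname{tr}K^2=\sum_{R,R'}K(R,R')^2=\frac{|\mathcal R|}{m^2}\sum_{j=0}^s\binom sj^2\frac{\binom rj}{\binom{d-r}j}\le\frac{4^s\kappa}m .$$

A uniform $A\in\mathcal A$ contains both $R$ and $R'$ with probability $mK(R,R')/\kappa$. Hence the mean of $\rho(A,A')^2$ over independent $A$ and $A'$ is $\operatorname{tr}K^2/\kappa^2$. By symmetry, fixing $A'$ does not change this mean. This proves the first statement.

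Let $\mathcal V$ be the span of the eigenvectors of $K$ with eigenvalue above $d^{-34}$. Then $\dim\mathcal V\le d^{68}\operatorname{tr}K^2=\mathcal O(\kappa/d^2)$. The function $T^*h$ has norm at most $d^{10}$, and it lies within $d^{-17}\|h\|\le d^{-7}$ of its projection onto $\mathcal V$. The ball of radius $d^{10}$ in $\mathcal V$ has a $d^{-7}$-net with at most $(3d^{17})^{\dim\mathcal V}$ elements. Composing these elements with the $1$-Lipschitz map $y\mapsto e^{-y^+}$ gives $\mathcal G$. □

Put $k:=\lfloor\kappa\rfloor$ and $n:=dk$. Given $A_1,\dots,A_n\in\mathcal A$ and $Y\subseteq[n]:=\{1,\dots,n\}$, let $n_Y(R)$ count the indices $i\in Y$ with $R\subseteq A_i$. Let $u_Y$ be the indicator function of $\{n_Y=0\}$.

**Lemma 17:** *For large $d$, there are $A_1,\dots,A_n\in\mathcal A$ such that $\|n_{[n]}/d-1\|^2\le8/d$ and such that, for all $Y\subseteq[n]$ with $|Y|\le k$,*

$$\operatorname{mean}(1-u_Y)\le1-\frac1e+\frac2d .$$

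**Proof:**
*Step 1: Choice of the sets.* Draw $A_1,\dots,A_n$ independently and uniformly. Each $n_{[n]}(R)$ is binomial with parameters $n$ and $1/\kappa$, so $\|n_{[n]}/d-1\|^2$ has expectation at most $2/d$. By Markov's inequality and Lemma 16, each of the conditions

$$\|n_{[n]}/d-1\|^2\le\frac8d,\qquad\sum_{i\ne j}\rho(A_i,A_j)^2\le\frac{4^{s+1}\kappa d^2}m\tag{13}$$

fails with probability at most $1/4$.

For $\hat g\in\mathcal G$ and $Y_1\subseteq[n]$, put $\pi:=(-1)^{n_{Y_1}}$ and

$$\mathcal C(\hat g,Y_1):=\Big\{A\in\mathcal A:\ T(\pi\hat g)(A)>\frac1e+\frac1{2d}\Big\}.$$

Call a triple $(\hat g,Y_1,Y_2)$ with disjoint $Y_1,Y_2\subseteq[n]$ *exceptional* if

- $\kappa/(4d)\le|Y_2|\le e\kappa$ and $|Y_1|\le3|Y_2|$,
- $|\mathcal C(\hat g,Y_1)|\le d^{-9}|\mathcal A|$, and
- $A_i\in\mathcal C(\hat g,Y_1)$ for all $i\in Y_2$.

The family $\mathcal C(\hat g,Y_1)$ is independent of the sets indexed by $Y_2$. So a fixed triple with $|Y_2|=a$ is exceptional with probability at most $d^{-9a}$. The first condition implies $n/a\le4d^2$ and $3a\le n$, which leaves at most $(4ed^2)^{4a}$ choices of $(Y_1,Y_2)$. An exceptional triple therefore exists with probability at most

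$$|\mathcal G|\sum_{a\ge\kappa/(4d)}\big((4e)^4/d\big)^a=o(1).$$

We fix sets that satisfy (13) and admit no exceptional triple.

*Step 2: An auxiliary problem.* Let $(Y,h)$ maximize

$$\Psi(Y,h):=\kappa\operatorname{mean}\big(1-u_Ye^{-T^*h}\big)-\frac\kappa e\operatorname{mean}(h)-\Big(\frac1e+\frac1d\Big)|Y|$$

over all $Y\subseteq[n]$ and $h:\mathcal A\to[0,d^{10}]$. In this problem, the sampled sets compete with a slightly cheaper fractional use of all of $\mathcal A$. Since $\Psi(Y,h)\ge\Psi(\emptyset,0)=0$, we have $\operatorname{mean}(h)\le e$ and $|Y|\le e\kappa$.

Put $g:=e^{-T^*h}$. Neither increasing one value of $h$ nor removing one index from $Y$ improves $\Psi$. Hence

$$T(u_Yg)(A)\le\frac1e\quad\text{if }h(A)<d^{10},\qquad\quad T(u_{Y\setminus\{i\}}g)(A_i)\ge\frac1e+\frac1d\quad\text{if }i\in Y.\tag{14}$$

The first inequality applies to all but a fraction $ed^{-10}$ of $\mathcal A$.

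*Step 3: The maximizer has $|Y|<\kappa/d$.* Suppose otherwise. Choose $\hat g\in\mathcal G$ with $\|\hat g-g\|\le d^{-6}$. Let $Y_1$ contain each index of $Y$ independently with probability $1/2$, and write $\mathcal C:=\mathcal C(\hat g,Y_1)$.

The parity $\pi(R)$ has expectation $u_Y(R)$. The variables $\pi(R)$ and $\pi(R')$ are independent unless some $A_j$ with $j\in Y$ contains both $R$ and $R'$. Thus $T(\pi g)(A)$ has expectation $T(u_Yg)(A)$ and variance at most $\sum_{j\in Y}\rho(A,A_j)^2$. Conditioned on $i\notin Y_1$, the same statements hold with $Y\setminus\{i\}$ in place of $Y$.

Suppose that $h(A)<d^{10}$ and $A\in\mathcal C$. By (14), either $T(\pi g)(A)$ deviates from its expectation by at least $1/(4d)$, or $(T|\hat g-g|)(A)\ge1/(4d)$. Chebyshev's inequality and Lemma 16 give

$$\mathbb E\,\frac{|\mathcal C|}{|\mathcal A|}\le ed^{-10}+16d^2\,\frac{4^sn}{\kappa m}+16d^2\cdot d^{-12}=\mathcal O(d^{-10}).$$

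If $i\in Y\setminus Y_1$ and $A_i\notin\mathcal C$, then (14) gives the same two alternatives at $A_i$, with the conditional expectation. By (13), the expected number of such indices is at most

$$16d^2\sum_{i\ne j}\rho(A_i,A_j)^2+4d\sum_{i=1}^n(T|\hat g-g|)(A_i)=\mathcal O(\kappa d^{-4}).$$

Here we used that the last sum equals $\kappa\operatorname{mean}(n_{[n]}|\hat g-g|)\le\kappa\cdot2d\cdot d^{-6}$.

Hence, with probability $1-o(1)$, the following three events all occur: $|\mathcal C|\le d^{-9}|\mathcal A|$; $|Y\setminus Y_1|\ge|Y|/3$; and at most $|Y|/12$ indices $i\in Y\setminus Y_1$ have $A_i\notin\mathcal C$. Then $Y_2:=\{i\in Y\setminus Y_1:A_i\in\mathcal C\}$ has at least $|Y|/4$ elements, and $(\hat g,Y_1,Y_2)$ is exceptional. This is a contradiction.

*Step 4: The coverage bound.* We have $1-u_Yg\le(1-u_Y)+(1-g)$ and $\operatorname{mean}(T^*h)=\operatorname{mean}(h)$. Moreover, $1-e^{-y}-y/e\le1-2/e$ for all $y$. Therefore

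$$\Psi(Y,h)\le|Y|+\kappa(1-2/e)\le\kappa(1-2/e+1/d).$$

For every $Y'\subseteq[n]$ with $|Y'|\le k$, it follows that

$$\kappa\operatorname{mean}(1-u_{Y'})=\Psi(Y',0)+\Big(\frac1e+\frac1d\Big)|Y'|\le\kappa\Big(1-\frac1e+\frac2d\Big).\qquad\square$$

**Theorem 18:** *We have $\gamma(d)\le1-1/e+\mathcal O(1/\sqrt d)$.*

**Proof:**
Take the sets from Lemma 17 and put $w:=\sqrt d$. Define $z^i_\ell:=1+w$ for $\ell\in A_i$ and $z^i_\ell:=1$ otherwise. For any $R\subseteq\{1,\dots,d\}$, the *cell* of $R$ consists of the points whose coordinates lie in $(1,1+w]$ for $\ell\in R$ and in $[0,1]$ for $\ell\notin R$. It has volume $w^{|R|}$. It is contained in $B_i$ if $R\subseteq A_i$, and it is disjoint from $B_i$ otherwise.

The cells with $|R|=r$ have total volume $V:=|\mathcal R|\,w^r$. The weights $x_i:=1/d$ sum to $k$, and their load on these cells is $n_{[n]}/d$. By Lemma 17,

$$L(x)\ge\big(1-\sqrt{8/d}\,\big)V .$$

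Now select at most $k$ boxes. Among the cells with $|R|=r$, they cover a volume of at most $(1-1/e+2/d)V$. The cells with $|R|<r$ have total volume at most $V/(w-1)$. The covered cells with $|R|>r$ have total volume at most

$$k\sum_{j=1}^s\binom{r+s}{s-j}w^{r+j}\le km\,w^r\sum_{j=1}^s\Big(\frac{sw}r\Big)^j=\mathcal O\big(V/\sqrt d\,\big).$$

So every selection has hypervolume at most $(1-1/e+\mathcal O(1/\sqrt d))V$, and Observation 4 gives the claim. □

Theorems 15 and 18 together give the second main result.

**Corollary 19 (Unrestricted Cardinality):** *The integrality ratio in dimension $d$ is*

$$\gamma(d)=1-\frac1e+\Theta\Big(\frac1{\sqrt d}\Big).$$

## 7 Conclusion

We have determined how fast the LP relaxation of the HSSP weakens as the number of objectives grows. Its integrality ratio approaches that of general coverage problems at the rate $1/\sqrt d$, both for each fixed cardinality $k\ge2$ and in the worst case over all cardinalities. In the first case, we also found the exact coefficient.

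These results are asymptotic, and the value of $\gamma(3)$ remains open. A small example already improves on the ratio $11.02/11.31\approx0.974$ from [13]. Consider the points

$$z^1=\begin{pmatrix}1\\2\\2\end{pmatrix},\qquad z^2=\begin{pmatrix}2\\1\\2\end{pmatrix},\qquad z^3=\begin{pmatrix}2\\2\\1\end{pmatrix}.$$

One, two or three of them have hypervolume $4$, $6$ or $7$, while the weights $1/2$ give $L(x)=11/2$. Add a second copy whose first coordinates are multiplied by $a>2$ and whose second coordinates are divided by $a$. The two dominated regions overlap in a volume of at most $8/a$. For $k=3$, the optimum is at most $10$ and the LP value is at least $11-8/a$. Hence $\gamma(3)\le10/11$.

The instances of Section 6 have exponentially many points. It would be interesting to know whether the logarithmic factor visible in Theorem 11 persists when $k$ is bounded by a polynomial in $d$.
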